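# THE DISTANCE TO COMPLETE KNOWLEDGE IS NOT COMPUTABLE: MULTIPLE-CHOICE QUESTIONS TO AN UNRELIABLE EXPERT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chokr and Kreinovich showed that the number of questions per event needed to complete a Dempster-Shafer knowledge base can be found by convex optimization. They assumed that all answers are correct. We instead describe the expert by finitely many statements, each of which holds for at least a given fraction of his replies. The questions are adaptive and multiple-choice, their number is fixed in advance, and the final conclusion must be free of error.

We prove that in this setting no algorithm computes, or even approximates, the limiting number of questions per event. It is undecidable whether this number is at most the entropy or is infinite, even when every fraction is 1/2 or 1. If the statements only limit various kinds of wrong replies, finiteness is still undecidable. The proof also shows that the zero-error feedback capacity of a finite channel with linear constraints on input-output frequencies is uncomputable, and that Blackwell approachability of a finite union of polyhedra is undecidable.

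*Keywords:* complexity of knowledge acquisition, searching with lies, feedback capacity, undecidability.

## 1. INTRODUCTION TO THE PROBLEM

**The answers are uncertain too.** Chokr and Kreinovich (1994) measure the incompleteness of a knowledge base by the number of questions that remain to be asked. With this number one can price an update, or compare two knowledge bases. However, the questions go to the same experts whose opinions were uncertain in the first place. A realistic estimate must allow for wrong and evasive replies.

Their paper already has a language for this. To believe a statement with degree $m$ means that it holds in at least a fraction $m$ of the cases, up to a statistical tolerance. We can hold such beliefs about the expert himself: for example, that he is right in 80% of the cases, and that he avoids one particular confusion in 95% of them. How many questions are needed then?

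**What we prove.** Such knowledge restricts only frequencies and ignores the order of the replies, so one expects another entropy formula. We show that, for multiple-choice questions and several simultaneous statements, no effective formula exists. There is not even an algorithm that separates experts who are as useful as a perfect yes-no expert from experts who can never give us complete knowledge.

**Plan of the paper.** Section 2 recalls earlier work. Section 3 gives the definitions and the main result. Section 4 treats an expert who may always tell the truth, and shows a way around the difficulty. Section 5 gives consequences for channels and repeated games. All proofs are collected in Section 6.

## 2. EARLIER RESULTS REVISITED

**Correct answers.** Fix a Dempster-Shafer (DS) knowledge about an event with finitely many outcomes. Its *entropy* $S$ is the largest Shannon entropy of a probability distribution compatible with it. Let $N_{cons}(N)$ be the number of results of $N$ events that are consistent with the knowledge, when frequencies may deviate by $k>0$ standard deviations.

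**THEOREM** (Chokr and Kreinovich, 1994). *As $N\to\infty$, the ratio $(\log_2N_{cons}(N))/N$ tends to $S$.*

Thus a perfect expert must be asked $S$ yes-no questions per event.

**Unreliable answers.** Searching with lies, also known as the Rényi-Ulam game, is equivalent to coding with noiseless feedback. Many cases have explicit solutions.

- If we know only which replies are possible for each correct answer, the optimal rate is given by Shannon (1956).
- If a fraction $\tau$ of yes-no answers may be wrong, the rate is positive exactly when $\tau<1/3$, and its value is known (Berlekamp, 1968; Zigangirov, 1976; see also Spencer and Winkler, 1992). For larger alphabets and one-sided errors, see Ahlswede, Deppe and Lebedev (2005) and Deppe et al. (2020).
- If the number of lies is bounded, there are asymptotic formulas for arbitrary kinds and costs of lies (Dumitriu and Spencer, 2005; Ahlswede, Cicalese and Deppe, 2008).
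- For non-adaptive codes against an adversary with general frequency constraints, Wang et al. (2019) gave a criterion for a positive rate.

Our subject is the combination of adaptive questions with general frequency constraints.

**Earlier undecidability results.** The closest results in information theory use a channel with internal states (Elkouss and Pérez-García, 2018) or a network (Li, 2023). Games in which the players add up vectors are known to be undecidable when they are played on a graph of states (Velner, 2015), or when a target must be hit exactly (Niskanen, Potapov and Reichert, 2016). In our setting the rules are the same at every step, only the final totals count, and even these count only approximately.

We borrow two devices. One is the encoding of Post's problem by non-negative matrices, familiar from probabilistic automata (see Blondel and Canterini, 2003). The other is the reduction of many candidates to a short list by adaptive questions (Elias, 1988).

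## 3. THE CASE OF AN UNRELIABLE EXPERT

**Definitions.** Fix a real number $k>0$. Let $X$ be a finite set of *options* and $Y$ a finite set of *replies*. A *reliability knowledge* is a finite list of pairs $\langle E_i,m_i\rangle$, where $E_i\subseteq X\times Y$ is a *statement* and $m_i\in[0,1]$ is rational. A sequence of $n$ pairs $(x_t,y_t)$ is *consistent* with this knowledge if, for every $i$, at least
$$nm_i-k\sqrt{m_i(1-m_i)n}$$
of the pairs belong to $E_i$.

*Comment.* Each pair $\langle E_i,m_i\rangle$ is a DS knowledge of the simplest type, with mass $m_i$ on $E_i$ and the rest on the tautology. We require all of them to hold. They are not combined by Dempster's rule, and the $m_i$ need not add up to 1.

**Definitions.** Suppose that there are $M$ *candidates* for the truth. A *question* assigns an option to each candidate. A *strategy of length $n$* chooses $n$ questions, each as a function of the earlier replies. A candidate *survives* the replies $y_1,\dots,y_n$ if its options $x_t$ form a consistent sequence with these replies.

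A strategy is *successful* if every candidate survives some sequence of replies, and no two candidates survive the same sequence. The first condition prevents us from winning merely because the knowledge is contradictory. Let $q(M)$ be the least length of a successful strategy, or $\infty$ if there is none. For a DS knowledge about the world, the *complexity of knowledge acquisition from this expert* is
$$\limsup_{N\to\infty}\ \frac{q(N_{cons}(N))}{N}.$$

**Post's problem.** An *instance* consists of pairs of words $(\alpha_1,\beta_1),\dots,(\alpha_r,\beta_r)$ over a two-letter alphabet. A *solution* is a non-empty sequence $i_1,\dots,i_h$ with $\alpha_{i_1}\cdots\alpha_{i_h}=\beta_{i_1}\cdots\beta_{i_h}$. No algorithm decides whether a solution exists (Post, 1946), even for $r=5$ (Neary, 2015).

**MAIN THEOREM.** *Given an instance of Post's problem and a positive integer $R$, one can compute a reliability knowledge, with every $m_i$ equal to $1/2$ or $1$, such that for every $k>0$:*

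*1) if the instance has a solution, then $q(M)\le(\log_2M)/R$ for all sufficiently large $M$;*

*2) if it has none, then $q(M)=\infty$ for all sufficiently large $M$.*

*Hence, for any fixed DS knowledge with entropy $S>0$, no algorithm distinguishes experts with complexity at most $S/R$ from experts with infinite complexity.*

*Comments.* 1. The knowledge about the world may be as simple as "the coin is fair". All the difficulty lies in the knowledge about the expert.

2. The number of options depends only on $r$ and $R$. So the problem is undecidable for one fixed, though very large, number of options. The numbers of replies and statements depend on the instance.

3. The proof needs many options and several overlapping statements. It does not settle the case of yes-no questions, or that of an expert described by a single DS knowledge.

## 4. AN ORDINARY LIAR IS STILL UNDECIDABLE, BUT SEPARATE SESSIONS HELP

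**Is the difficulty caused by unnatural statements?** The expert of the Main Theorem is not free simply to name the correct option every time. We call a knowledge *a restriction on lies* if $X\subseteq Y$ and every $E_i$ contains all the pairs $(x,x)$. Such knowledge only bounds how often each of several, possibly overlapping, kinds of wrong replies occurs.

**THEOREM 2.** *From an instance of Post's problem one can compute a restriction on lies, with every $m_i$ equal to $1/2$ or $1$, with the following property for every $k>0$. If the instance has a solution, then $q(M)=O(\log M)$. Otherwise $q(M)=\infty$ for all sufficiently large $M$.*

Here the constant in $O(\log M)$ depends on the solution.

**What can be done?** Suppose that the dialogue is divided into sessions of $n$ questions, and that the knowledge holds in each session separately. Call options $x,x'$ *confusable* if one probability distribution on $Y$ gives probability at least $m_i$ to each of the sets $\{y:(x,y)\in E_i\}$ and $\{y:(x',y)\in E_i\}$, for all $i$. Linear programming decides whether this is so. A standard argument gives the following.

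**PROPOSITION.** *Fix a restriction on lies, and let $n$ be sufficiently large. If some two options are not confusable, then $\lceil\log_2M\rceil$ sessions suffice for $M$ candidates. Otherwise no number of sessions suffices even for two.*

So the undecidability comes from the expert's freedom to distribute his errors over one long dialogue.

## 5. CHANNELS AND REPEATED GAMES

**Channels.** Read candidates as messages, options as inputs and replies as outputs. A successful strategy is then a zero-error code with noiseless feedback. If $M(n)$ is the largest size of such a code of length $n$, the *capacity* is $\limsup n^{-1}\log_2M(n)$. In the next theorem the constraints are exact, with no tolerance.

**THEOREM 3.** *1) Consider finite channels that allow exactly those sequences of input-output pairs whose frequency vector lies in a given rational polytope. For any fixed $R>0$, no algorithm distinguishes capacity $0$ from capacity at least $R$.*

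*2) Consider finite channels $y=W(x,s)$, where an adversary may use any sequence of states $s$ whose frequency vector lies in a given rational polytope. It is undecidable whether the capacity is positive.*

**Repeated games.** In a repeated game with vector payoffs, a set is *approachable* if a player can force the expected distance between the average payoff and this set to tend to zero, uniformly over the opponent's strategies. It is *weakly approachable* if he can do so when the number of rounds is announced in advance. Blackwell (1956) gave a criterion for convex sets, and Mannor and Tsitsiklis (2009) proved that checking it is NP-hard.

**THEOREM 4.** *For finite two-player games with integer vector payoffs, both approachability and weak approachability of a finite union of rational polyhedral cones are undecidable.*

## 6. PROOFS

We turn Post's problem into a question about matrices, then into a game, then into linear inequalities on a dialogue, and finally into statements.

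### Step 1. From words to matrices

Write the two letters as the digits 1 and 2, so that different words are different decimal numbers. The empty word is 0. For a non-empty sequence of indices $I$, let $a$ and $b$ be the numbers given by its two concatenations. Put
$$v(I)=(1,a,b,a^2,ab,b^2),\qquad u=(-1,0,0,1,-2,1).$$
Appending an index $i$ replaces $a$ by $10^{|\alpha_i|}a+\alpha_i$, and acts similarly on $b$. Therefore $v(Ii)=A_iv(I)$ for a computable non-negative integer matrix $A_i$ with positive diagonal. Also,
$$u\cdot v(I)=(a-b)^2-1.$$
This equals $-1$ if $I$ is a solution, and is non-negative otherwise.

Call a non-negative integer vector $v$ *good* if $u\cdot Av\ge0$ for every product $A$ of the matrices $A_i$, including the empty product. The zero vector is good, and good vectors are closed under addition and under each $A_i$. If the instance has no solution, then $v(1),\dots,v(r)$ are good.

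### Step 2. A game on integer vectors

**Positions.** There are *places* $0$, $(i,1)$ and $(i,2)$, for $1\le i\le r$. They are joined by the directed triangles
$$0\to(i,1)\to(i,2)\to0.$$
Each edge $e$ carries a matrix $A_e$. This is $A_i$ on the first edge of the $i$-th triangle, and the identity on the other two edges.

The *tests* are the $3r$ edges and one further test called *check*. A *position* $z$ consists of a block $z_p\in\mathbb Z^6$ for each place $p$, and a *counter* $g_c\in\mathbb Z$ for each test $c$. Each test has a linear form and a *focus*:

- for an edge $e$ from $p$ to $p'$, the form $\lambda_e(z)$ is the sum of the coordinates of $z_p$, and the focus is $\{p,p'\}$;
- for check, the form is $\lambda_{\rm check}(z)=-u\cdot z_0$, and the focus is $\{0\}$.

The *defect* $\delta(z)$ is the largest of the following numbers: the negatives of all coordinates of $z$, counters included, and the values $\min(g_c,\lambda_c(z))$ for all tests $c$.

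**Moves.** A *forward transfer* along an edge $e$ from $p$ to $p'$ subtracts a standard basis vector $\mathbf b$ from $z_p$ and adds $A_e\mathbf b$ to $z_{p'}$. We say that it goes from $p$ to $p'$. Its negative is a *backward transfer*, which goes from $p'$ to $p$. Every transfer lowers the coordinate sum of the place it goes from by at least 1.

In each round Pusher names a *command*, and Keeper adds to the position a vector that this command permits.

- The command *wait* permits only the zero vector.
- The command *feed $i$* permits adding $v(i)$ to $z_0$, or subtracting 1 from any counter.
- Each test $c$ is a command. It permits:
  1. adding 1 to $g_c$;
  2. subtracting 1 from any other counter;
  3. any transfer from a place outside the focus of $c$ to a place inside it;
  4. if $c$ is an edge, any forward transfer along $c$.

A *move* is a vector permitted by at least one command. A *foul* is a move that the current command does not permit. Informally, Keeper wants to keep the defect non-positive. A test $c$ makes him work until $\lambda_c\le0$, and only then can he idle by raising $g_c$.

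**LEMMA 1.** *If the instance has no solution, then Keeper, starting from $z=0$, can keep $\delta(z)\le0$ forever without fouls.*

**Proof.** Keeper maintains a good vector $v_p$ for each place, and a set of *open* edges, no two of which share an endpoint. For each open edge $e$ from $p$ to $p'$, he maintains an integer vector $w_e$ with $0\le w_e\le v_p$ and $w_e\ne0,v_p$, such that
$$z_p=v_p-w_e,\qquad z_{p'}=v_{p'}+A_ew_e.$$
At all other places $z_p=v_p$. In particular, all blocks are non-negative. Initially every $v_p$ is zero and no edge is open.

On an open edge Keeper can always make a forward transfer, by raising a coordinate of $w_e$ that is below the corresponding coordinate of $v_p$. He can also make a backward transfer, by lowering a positive coordinate of $w_e$. If $w_e$ reaches $0$, he closes the edge. If it reaches $v_p$, he closes the edge and replaces $(v_p,v_{p'})$ by $(0,\,v_{p'}+A_ev_p)$. These vectors are again good.

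To *feed $i$* he responds by lowering a positive counter, if there is one. Otherwise he adds $v(i)$ to both $z_0$ and $v_0$.

To a test $c$ he responds by the first of the following rules that applies.

- If $\lambda_c(z)\le0$, he raises $g_c$.
- If some counter is positive, he lowers it. This counter is not $g_c$, because $\lambda_c(z)>0$ and $\delta(z)\le0$.
- If some open edge has exactly one endpoint in the focus of $c$, he makes a transfer along it into the focus.
- Otherwise he makes a forward transfer along $c$.

We must show that the last rule can be carried out. In that case $c$ is not check, since for check we would have $z_0=v_0$, and so $\lambda_c(z)\le0$. Thus $c$ is an edge from some $p$ to some $p'$. Two places are joined by at most one edge, so no other open edge touches $p$ or $p'$. Hence $c$ is either open already or can be opened with $w_c=0$. Since $\lambda_c(z)>0$, we have $w_c\ne v_p$, and a forward transfer is available.

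Counters stay non-negative, $g_c$ rises only when $\lambda_c\le0$, and blocks change only when all counters are zero. So the defect stays non-positive. Q.E.D.

**LEMMA 2.** *If the instance has a solution, there is a constant $K\ge1$ with the following property. Let $\Delta\ge1$ be an integer, and let all initial coordinates have absolute value at most $\Delta$. Then Pusher can force $\delta(z)>\Delta$ within $K\Delta$ rounds, provided that Keeper commits at most $\Delta$ fouls.*

**Proof.** Fix a solution $I=i_1\dots i_h$ and a positive integer $T$, to be chosen later. We describe a strategy and suppose that the defect never exceeds $\Delta$. Then all coordinates stay at least $-\Delta$. The constants in $O(\cdot)$ will depend on the instance and on $I$, but not on $T$ or $\Delta$.

Say that the position *holds $v$ at $p$* if $z_p=Tv+O(\Delta)$ and all other coordinates are $O(\Delta)$.

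First Pusher commands *feed $i_1$* for $T$ rounds. Only fouls can raise a counter, so counters are lowered $O(\Delta)$ times. The resulting position holds $v(i_1)$ at $0$.

Now suppose that the position holds $v$ at $p$, and let $e$ be an edge from $p$ to $p'$. Pusher repeats the test $e$ as long as $\lambda_e(z)>\Delta$. We count the moves of each type in this stage.

1. Before every round $\lambda_e>\Delta$, and so $g_e\le\Delta$. Only fouls lower $g_e$. Hence there are $O(\Delta)$ moves of type 1.
2. The other counters start at $O(\Delta)$ and are raised only by fouls. Hence there are $O(\Delta)$ moves of type 2.
3. The total coordinate sum of the blocks outside the focus starts at $O(\Delta)$ and is raised only by fouls. Each move of type 3 lowers it by at least 1, so there are $O(\Delta)$ such moves.
4. Each move of type 4 lowers $\lambda_e$ by 1, so there are $O(T+\Delta)$ such moves.

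The stage therefore ends after $O(T+\Delta)$ rounds. At its end the coordinates of $z_p$ are at least $-\Delta$ and have sum at most $\Delta$, so $z_p=O(\Delta)$. Moves of type 4 preserve $A_ez_p+z_{p'}$ and change nothing outside these two blocks. It follows that the position now holds $A_ev$ at $p'$.

In this way Pusher goes around the triangles $i_2,\dots,i_h$. This takes a fixed number of stages, and the position then holds $v(I)$ at $0$.

Finally Pusher commands *check* for $T$ rounds. By the counts for types 2 and 3, all but $O(\Delta)$ of these moves raise $g_{\rm check}$. Since $u\cdot v(I)=-1$, both $g_{\rm check}$ and $\lambda_{\rm check}(z)$ end at $T+O(\Delta)$. If $T$ is a sufficiently large constant multiple of $\Delta$, both exceed $\Delta$, which is a contradiction. The total number of rounds is $O(\Delta)$. Q.E.D.

### Step 3. From the game to a dialogue

The set $\{\delta\le0\}$ is not convex, whereas the frequency constraints on one candidate are. We shall let one candidate carry the commands, and let each of the others watch one convex piece of this set.

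**Roles.** A *role* $j$ is a choice, for every test $c$, of one of the two forms $g_c$ and $\lambda_c$. Let $\mathcal L_j$ consist of the chosen forms and the negatives of all coordinates. Then
$$\delta(z)=\min_j\ \max_{\ell\in\mathcal L_j}\ell(z).\tag{1}$$
Let $L=2^{3r+1}+1$, which is one more than the number of roles. Let $\Lambda\ge1$ be an integer that bounds $|\ell(\mu)|$ for all these forms $\ell$ and all moves $\mu$. One move changes each coordinate, and the defect, by at most $\Lambda$.

**Options and replies.** Put $\Theta=2^{101R}$. The options are the roles, the commands, and $2L\Theta$ further symbols called *tickets*. A *basic reply* consists of a set of $L$ tickets, together with either a move or a *declaration* of one role.

Consider a dialogue of $n$ steps with basic replies. Let $z$ be the sum of its moves, $G$ the number of its moves (zero moves included), and $D_j$ the number of declarations of $j$. For a given candidate, count the following steps:

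- $U_j$: its option is anything other than $j$;
- $V_j$: its option is a command, or a role other than $j$;
- $P$: its option is a role;
- $F$: the reply contains a move that its option does not permit. Here tickets and roles, like *wait*, permit only the zero move.

We impose these conditions on the candidate:

**(a)** whenever its option is a ticket, the reply contains that ticket;

**(b)** $D_j+6U_j\ge 3n/5$ for every role $j$;

**(c)** $G+U_j\ge n/10$ for every role $j$;

**(d)** $\ell(z)\le\Lambda V_j$ for every role $j$ and every $\ell\in\mathcal L_j$;

**(e)** $F\le P$.

**LEMMA 3.** *Let $n\ge30$. Whatever questions are asked, the expert can reply so that any one prescribed candidate satisfies (a)–(e). If the instance has no solution, he can reply so that two out of any $L$ prescribed candidates satisfy (a)–(e).*

**Proof.** The expert always includes the tickets of all the prescribed candidates, so (a) holds for them.

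Let $s=\lceil n/10\rceil$, so that $n-3s\ge3n/5$. In the first $2s$ steps he makes arbitrary declarations. Say that a candidate is *tied to $j$* if its option was the role $j$ in more than $s$ of these steps. A candidate is tied to at most one role. Call it *free* if it is tied to none.

He will make at most $s$ moves in all. This gives two facts, regardless of the later questions.

- A candidate that is not tied to $j$ has $U_j\ge s$, so it satisfies (b) and (c) for $j$.
- A candidate tied to $j$ has $P>s$, and $V_{j'}>s$ for all $j'\ne j$. So it satisfies (e), and it satisfies (d) for all $j'\ne j$.

*Case 1: two candidates are free.* He makes declarations to the end. Then $z=0$ and $F=0$, so both candidates satisfy all the conditions.

*Case 2: two candidates are tied to the same role $j$.* He makes $s$ zero moves, and then declares $j$ to the end. Both candidates satisfy all the conditions.

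These two responses work for every instance, and one of them applies to any single candidate. This proves the first assertion.

*Case 3: neither of the above.* There are $L$ candidates and $L-1$ roles. So exactly one candidate is free, and exactly one is tied to each role.

For the next $s$ steps the expert plays Keeper's strategy from Lemma 1. He takes the free candidate's option as the command, reading tickets and roles as *wait*. By (1), there is then a role $j$ with $\ell(z)\le0$ for all $\ell\in\mathcal L_j$. He declares this role to the end.

The candidate tied to $j$ now satisfies (b), (c) and (d) for $j$, and hence all the conditions. The free candidate has $F=0$, which gives (e). A non-zero move was made only when its option was a command. Hence $\ell(z)\le\Lambda V_{j'}$ for every role $j'$ and every $\ell\in\mathcal L_{j'}$, which gives (d). Q.E.D.

**LEMMA 4.** *If the instance has a solution, there is an $\eta>0$ such that the following holds for all sufficiently large $n$. For every non-negative integer $\sigma\le n/100$ and every $M\le\Theta^\sigma$, some strategy of length $n$ leaves at most one of $M$ candidates satisfying (a) exactly and (b)–(e) up to an additive error $\eta n$. After its first $\sigma$ questions, this strategy gives distinct options to all candidates that have not violated (a).*

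**Proof.** Take $K$ from Lemma 2, and put
$$\Delta=\Big\lfloor\frac n{20K}\Big\rfloor,\qquad \eta=\frac1{100K\Lambda}.$$
Then $\eta\le0.01$, and $(\Lambda+1)\eta n\le\Delta$ for large $n$.

In each of the first $\sigma$ steps, divide the candidates that have not violated (a) as evenly as possible among the tickets. Suppose that there are $M'$ of them. If $M'\le2L\Theta$, the reply leaves at most $L$. Otherwise it leaves at most
$$L\Big\lceil\frac{M'}{2L\Theta}\Big\rceil\le\frac{M'}\Theta.$$
So at most $L$ candidates remain after $\sigma$ steps. Discarded candidates receive arbitrary options.

If any candidates remain, call one of them the *leader*. Give the others distinct roles, which they keep to the end. The leader's option is the command chosen by Pusher's strategy from Lemma 2, where the position is the sum of all moves so far. A declaration does not count as a round, and the command is then repeated. Once the defect exceeds $\Delta$, the leader's option is *wait* to the end. If the hypotheses of Lemma 2 fail, any commands may be used.

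Suppose that two candidates satisfy the conditions up to the allowed error. A candidate that was given the role $j$ has $U_j=\sigma$, so (b) implies
$$D_j\ge0.6n-0.06n-0.01n>n/2.$$
This cannot hold for two different roles. The two candidates are therefore the leader and a candidate with some role $j$.

The leader has $P=0$, so (e) gives $F\le\eta n$. This bounds both the number of non-zero moves in the first $\sigma$ steps and the number of fouls afterwards. The game thus starts with coordinates of absolute value at most $\Lambda\eta n\le\Delta$, and Keeper commits at most $\Delta$ fouls.

By (c) for the other candidate, the number of rounds after step $\sigma$ is at least
$$0.1n-2\sigma-\eta n\ge n/20\ge K\Delta.$$
By Lemma 2, the defect exceeds $\Delta$ at some time. After that only fouls change the position, so at the end
$$\delta(z)>\Delta-\Lambda\eta n\ge\eta n.$$
By (1), some $\ell\in\mathcal L_j$ has $\ell(z)>\eta n$. But the candidate with role $j$ has $V_j=0$, because tickets are not counted in $V_j$. This contradicts (d). Q.E.D.

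### Step 4. From inequalities to statements

**Proof of the Main Theorem.** After multiplication by 10, each inequality in (b)–(e) takes the form
$$\sum_{t=1}^n\varphi(x_t,y_t)\le0,\tag{2}$$
where $\varphi$ is an integer function of the option and the basic reply. Choose an integer $B\ge1$ with $|\varphi|\le B$ for all these functions.

A reply will be a pair $(y,\rho)$, where $y$ is a basic reply and $\rho\in\{0,\dots,2B-1\}$ is a *tag*. Condition (a) is one statement, and we give it degree 1. For every $\varphi$ and every $\theta\in\{0,\dots,2B-1\}$, put
$$Z_{\varphi,\theta}=\{(x,(y,\rho)):\ (\rho-\theta)\bmod 2B<B+\varphi(x,y)\}.$$
We include the complement of $Z_{\varphi,\theta}$ as a statement of degree $1/2$. It says that at most $n/2+k\sqrt n/2$ steps lie in $Z_{\varphi,\theta}$. All of this can be computed from the instance and $R$.

*From statements to inequalities.* A pair $(x,(y,\rho))$ lies in $Z_{\varphi,\theta}$ for exactly $B+\varphi(x,y)$ values of $\theta$. Summing over $\theta$, we see that every surviving candidate satisfies (a) and
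$$\sum_t\varphi(x_t,y_t)\le Bk\sqrt n.\tag{3}$$

*From inequalities to statements.* Let the expert follow Lemma 3. He classifies the steps by his basic reply and by the options of the prescribed candidates. The number of classes is bounded independently of $n$. Within each class he uses the tags cyclically.

For a prescribed candidate, a full cycle of $2B$ steps contains exactly $B+\varphi(x,y)$ steps in $Z_{\varphi,\theta}$. Each class has at most one incomplete cycle. So a candidate that satisfies (2) has at most $n/2+O(1)$ steps in each $Z_{\varphi,\theta}$. Since $k>0$, the candidates provided by Lemma 3 survive whenever $n\ge n_0$, where $n_0$ depends on neither $M$ nor the strategy.

*Suppose that a solution exists.* Put $n=\lfloor(\log_2M)/R\rfloor$ and $\sigma=\lfloor n/100\rfloor$. For large $M$,
$$\Theta^\sigma=2^{101R\sigma}\ge2^{R(n+1)}>M\qquad\text{and}\qquad Bk\sqrt n\le\eta n.$$
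Use the strategy of Lemma 4, ignoring the tags. By (3), at most one candidate survives. By the first assertion of Lemma 3, every candidate survives some sequence of replies. So $q(M)\le n$.

*Suppose that no solution exists.* By the second assertion of Lemma 3, no strategy of length $n\ge n_0$ is successful for $M\ge L$. A successful strategy of smaller length has $M\le|Y|^{n_0}$, because each candidate needs its own sequence of replies. So $q(M)=\infty$ for all large $M$.

The last assertion of the theorem follows from the theorem of Chokr and Kreinovich and the undecidability of Post's problem. Q.E.D.

### The remaining results

**Proof of Theorem 2.** Take $R=1$, and add to $Y$ a *direct* reply $x$ for each option $x$. The statement of degree 1 allows this reply only for the option $x$. Direct replies lie in none of the sets $Z_{\varphi,\theta}$. The result is a restriction on lies.

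If there is no solution, the expert avoids direct replies, and the previous argument applies.

If there is a solution, fix a positive $\varepsilon\le\min(1/100,\ \eta/(4B))$, and use Lemma 4 with $\sigma=\lfloor\varepsilon n\rfloor$. A direct reply after step $\sigma$ leaves at most one candidate, since the remaining candidates have distinct options. A direct reply during the first $\sigma$ steps leaves no candidate unless it is a ticket. In that case we treat it as a basic reply that contains this ticket and an arbitrary declaration.

There are at most $\sigma$ such substitutions, and each contributes at most $2B$ to $\sum_t(B+\varphi(x_t,y_t))$. For a survivor, (3) is therefore replaced by
$$\sum_t\varphi(x_t,y_t)\le Bk\sqrt n+2B\sigma,$$
which is at most $\eta n$ for large $n$. So at most one candidate survives. Every candidate survives the truthful replies. Thus $n$ questions suffice for up to $\Theta^{\lfloor\varepsilon n\rfloor}$ candidates, and $q(M)=O(\log M)$. Q.E.D.

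**Proof of the Proposition.** Suppose that $x$ and $x'$ are not confusable. By compactness, every distribution on $Y$ violates one of the defining inequalities by at least a fixed positive amount. For large $n$ this amount exceeds the tolerance, which is at most $k/(2\sqrt n)$. Give $x$ to half of the candidates and $x'$ to the rest for a whole session. One of the two groups is eliminated.

Suppose that all pairs are confusable. For each ordered pair of options, choose a rational distribution that witnesses this, and a periodic sequence of replies with these frequencies. Given two candidates, the expert takes each reply from the sequence belonging to their current pair of options. Statements of degree 1 hold at every step. The other counts fall short of $nm_i$ by at most $O(1)$ per session, which is within the tolerance. Both candidates survive. Q.E.D.

**Proof of Theorem 3.** 1) We may assume that $R$ is an integer. Use the basic replies, and the polytope defined by (a) and (2). If there is a solution, Lemmas 3 and 4 give $M(n)\ge\Theta^{\lfloor n/100\rfloor}$ for large $n$, so the capacity is at least $R$. Otherwise Lemma 3 gives $1\le M(n)<L$ for $n\ge30$, so the capacity is 0.

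2) Let the states be the pairs $(x',y)$ of an option and a basic reply that obey (a). Constrain their frequencies by (2). Let $W(x,(x',y))$ be $y$ if $x=x'$, and the direct reply $x$ otherwise. For a given input, a basic reply determines the state, so Lemma 3 applies as before.

If there is a solution, use the strategy from the proof of Theorem 2. At each of the at most $\sigma$ early direct replies, the actual state and the substituted pair differ by at most $2B$ in the value of each $\varphi$. Since $2B\sigma\le\eta n$, Lemma 4 applies, and the capacity is positive. Q.E.D.

**Proof of Theorem 4.** Let Pusher's actions be the commands. Let an action of Keeper be a table that selects one permitted move for each command. The payoff is the selected move. By (1), the target $\{\delta\le0\}$ is a finite union of rational polyhedral cones.

If there is no solution, Lemma 1 keeps every average payoff in the target. If there is a solution and the game has $n\ge K$ rounds, Pusher applies Lemma 2 with $\Delta=\lfloor n/K\rfloor$ and then waits. The defect is positively homogeneous, so the average payoff has defect greater than $1/K-1/n$. The defect is also Lipschitz, so the distance to the target is bounded away from zero for large $n$. The target is therefore not even weakly approachable. Q.E.D.
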